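# MINIMAX RATES FOR ERRORS-IN-VARIABLES REGRESSION WITH INTERNAL VALIDATION DATA AND EXACTLY MEASURED COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study nonparametric regression on $p$ mismeasured and $d$ exactly measured covariates, from $N$ observations with a surrogate and $n$ complete validation observations. The law of the surrogate is unknown and need not be of additive or Berkson form. It is assumed to depend only on the mismeasured covariates and to satisfy a standard ill-posedness condition. For periodic classes in which the regression function and the design have smoothness $s$, and the design densities are bounded above and below, we determine the minimax $L^2$ risk up to constants, jointly in $n$ and $N$. A data-driven series estimator attains it. When $N$ is large enough, the risk is of order $n^{-2s/(2s+p+\kappa)}$, where $\kappa$ is explicit and never exceeds $p$. Thus the whole curse of dimensionality in the exact covariates can be transferred to the inexpensive sample. The exponent of $n$ is no worse than that of an error-free regression in $2p$ variables, even for supersmooth errors, although these require an exponentially large $N$.

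*Key words and phrases:* Curse of dimensionality, ill-posed inverse problem, internal validation, measurement error, minimax rate, trigonometric series.

## 1. Introduction

Validation studies are used when an exposure is costly to measure accurately. A surrogate is recorded for many subjects, together with the response and other inexpensive covariates, and the exposure itself is obtained for a few. The validated subjects make it unnecessary to postulate a model for the measurement error; see Carroll et al. (2006). Since they are expensive, the main question is how many of them are needed.

For parametric regression functions, methods go back to Carroll and Wand (1991), Pepe and Fleming (1991), and Lee and Sepanski (1995). Nonparametric regression with a known error law was treated by Fan and Truong (1993) and Delaigle, Hall and Qiu (2006). Du, Zou and Wang (2011) estimated a univariate regression curve using validation data without responses. They assumed that the true covariate is a smooth function of the surrogate plus an independent error, and that $N/n$ is bounded. They closed with two problems. The first is to make full use of validation data that contain the response. The second is to handle several covariates, especially a regression $m(t,x)$ in which only $t$ is mismeasured.

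We treat these problems together. Let

$$Y=m(t,x)+\varepsilon,\qquad E[\varepsilon\mid t,x]=0, \tag{1.1}$$

where $t\in[0,1]^p$ has a surrogate $\tilde t$, and $x$ is observed exactly. The primary and validation datasets are

$$\mathcal S=\{(Y_i,\tilde t_i,x_i)\}_{i=1}^N,\qquad \mathcal V=\{(Y_j,t_j,\tilde t_j,x_j)\}_{j=N+1}^{N+n},$$

with all subjects drawn independently from one population. We assume that $\tilde t$ is independent of $(Y,x)$ given $t$.

If $x$ has dimension $d$ and $m$ has smoothness $s$, regression on $\mathcal V$ alone has squared error of order $n^{-2s/(2s+p+d)}$ (Stone (1982)). Alternatively, one may estimate the error law from $\mathcal V$ and invert it. This is an inverse problem with a noisy operator (Efromovich and Koltchinskii (2001); Hoffmann and Reiss (2008)). For ill-posedness of degree $a$, it cannot give a rate better than $n^{-2s/(2s+p+2a)}$; see Theorem 3. The first approach pays for $d$, and the second pays for $a$.

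Both costs can be capped. Under the smoothness, design and ill-posedness conditions of Section 2.3, we prove that the minimax risk is of exact order

$$n^{-\frac{2s}{2s+p+\kappa}}+\min\Big\{n^{-\frac{2s}{2s+p+d}},\ N^{-\frac{2s}{2s+2a+p+d}}\Big\}, \tag{1.2}$$

where

$$\kappa=\min\Big\{\nu,\ \frac{2a\nu}{2s+\nu}\Big\},\qquad \nu=\min(p,d). \tag{1.3}$$

Whenever $d>p$ and $N$ is large, this improves on both approaches by a power of $n$. The reason is that the primary sample reveals a small number of functions of $x$ through which $m$ approximately depends on $x$, and finding them requires no knowledge of the error law. The validation sample then only has to determine how these functions combine with $t$.

The idea that conditional independence makes auxiliary regressions useful as features comes from machine learning. See Ando and Zhang (2007) and, closest to our use, Lee et al. (2021). The latter show, under a rank condition, that the class probabilities of a discrete label are linear in the regression of one view on another, conditionally independent, view. Here the label is continuous, the linear map is ill-posed, and it can also be estimated from $\mathcal V$. Combining these sources produces the exponent (1.3). Among recent related papers, Shen et al. (2025) give rates for instrumental variable regression with observed covariates, where these covariates enter the exponent. Zhao, Liu and Wang (2026) handle additive errors with exact covariates by means of external replicates. To our knowledge, neither (1.2) nor a matching lower bound has appeared before.

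Section 2 gives the estimator and the main results. Section 3 works out an example, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

Let $P_t$ and $P_x$ be the laws of $t$ and $x$, and let $\rho$ be the density of $(t,x)$ with respect to $P_t\otimes P_x$. Unless stated otherwise, $x$ and $\tilde t$ take values in arbitrary standard Borel spaces. We write $\|\cdot\|$ for the norm of $L^2(P_t\otimes P_x)$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $A^+$ for the Moore–Penrose inverse. Put

$$F_0=\rho,\qquad F_1=m\rho .$$

We estimate both functions and take their ratio. Below, $r\in\{0,1\}$, with $Y^0=1$ and $Y^1=Y$.

Let $\phi_1=1,\phi_2,\ldots$ be the real orthonormal trigonometric system on $[0,1]^p$, ordered by the length of the frequency $u_k\in\mathbb Z^p$. Then $1+|u_k|\asymp k^{1/p}$. Write $\phi^K=(\phi_1,\ldots,\phi_K)^\top$. Let $\Phi_K$ be the span of these functions, and $\Pi_K$ the projection onto $\Phi_K$ in $L^2(P_t)$, applied for each fixed $x$. We also fix functions $\psi_1,\psi_2,\ldots$ of $\tilde t$, bounded functions $\chi_1,\chi_2,\ldots$ of $x$, and an integer $\ell\ge1$. The vectors $\psi^L$ and $\chi^M$ are defined in the same way as $\phi^K$.

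### 2.1. Estimating $E[Y^r\psi(\tilde t)\mid x]$

For $g\in L^2(P_t)$, let $T_Lg=E[\psi^L(\tilde t)g(t)]$. Conditional independence gives

$$G_r(x):=E[Y^r\psi^{\ell K}(\tilde t)\mid x]=T_{\ell K}F_r(\cdot,x). \tag{2.1}$$

The operator $T_{\ell K}$ is unknown, but it is the same for every $x$.

The function $G_r$ is an ordinary regression function in the primary sample. We allow $\widehat G_r$ to be any estimator of it computed from $\mathcal S$. One choice is the following variant of least squares. Given pairs $(x_i,Z_i)$ with vector responses and a feature vector $z(x)$, the *fit of $Z$ on $z$* is

$$\widehat\mu(x)=\sum_i Z_i\,z(x_i)^\top\Big\{\sum_j z(x_j)z(x_j)^\top+z(x)z(x)^\top\Big\}^+z(x). \tag{2.2}$$

Adding the evaluation point to the Gram matrix is a device of Vovk (2001) and Azoury and Warmuth (2001). It removes the need for eigenvalue conditions, which matters because our features are estimated and may be nearly collinear. The *series choice* of $\widehat G_r$ is the fit of $Y^r\psi^{\ell K}(\tilde t)$ on $\chi^M$ in $\mathcal S$.

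### 2.2. Estimating $m(t,x)$

Take disjoint parts $\mathcal V_1,\mathcal V_2,\mathcal V_3$ of $\mathcal V$, each of size $\lfloor n/3\rfloor$. From $\mathcal V_1$, compute the sample versions $\widehat\Gamma$ and $\widehat A$ of

$$\Gamma=E[\phi^K(t)\phi^K(t)^\top],\qquad A=E[\psi^{\ell K}(\tilde t)\phi^K(t)^\top].$$

Choose an integer $J\ge1$ and a switch $\omega\in\{0,1\}$. Let $z_r(x)$ consist of $\chi^J(x)$ and the first $\ell(J\wedge K)$ coordinates of $\widehat G_r(x)$. Using $\mathcal V_2$, let $\widehat\mu_r$ be the fit on $z_r$ of

$$Z=\widehat\Gamma^+\phi^K(t)Y^r-\omega\widehat A^+\widehat G_r(x). \tag{2.3}$$

With $R$ the bound in Condition (C2) below, our estimator is

$$\widehat F_r(t,x)=\phi^K(t)^\top\{\omega\widehat A^+\widehat G_r(x)+\widehat\mu_r(x)\},\qquad 
\widehat m=\frac{\widehat F_1}{\max(\widehat F_0,1/R)}, \tag{2.4}$$

where $\widehat m$ is truncated to $[-R,R]$.

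**Remark 1.** For $\omega=0$, the error law is never estimated, and the primary sample only supplies regressors. For $\omega=1$, we invert the estimated error law and then correct the result with validation responses, along $O(J)$ functions of $x$.

### 2.3. Main results

Define the approximation errors

$$b_K^2=\sum_{r}\|F_r-\Pi_KF_r\|^2,\qquad 
\tilde b_M^2=\sum_r\ \inf_{v\in L^2(P_t)^M}\|F_r-v(t)^\top\chi^M(x)\|^2 .$$

Fix $R\ge4$ and $s>0$. We use the following conditions.

(C1) $\tilde t$ is independent of $(Y,x)$ given $t$.

(C2) $|m|\le R$ and $E[Y^2\mid t,x]\le R$. The Lebesgue density $f_t$ of $t$, and $\rho$, take values in $[1/R,R]$.

(C3) For all $L$, $|\psi^L|^2\le RL$ and $\|E[\psi^L(\tilde t)\psi^L(\tilde t)^\top]\|_{\rm op}\le R$.

(C4) For a nondecreasing sequence $\tau_K\ge1$ and all $K$,

$$|T_{\ell K}g|\ge\frac{\|g\|}{R\tau_K}\ \text{ if }g\in\Phi_K,\qquad 
|T_{\ell K}g|\le\frac{R\|g\|}{\tau_K}\ \text{ if }\Pi_Kg=0 .$$

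(C5) $b_K^2\le RK^{-2s/p}$ for all $K$.

(C6) $x\in[0,1]^d$, $(\chi_j)$ is the trigonometric system ordered as above, and $\tilde b_M^2\le RM^{-2s/d}$ for all $M$.

When $d=0$, (C6) is void; we then take $\chi_1=1$ and $J=M=1$, and read all powers of $J$ and $M$ as one. We call the error

- *ordinary smooth* if $\tau_K=(1+|u_K|^2)^{a/2}\asymp K^{a/p}$ with $a>0$;
- *supersmooth* if $\tau_K=\exp(a_0|u_K|^a)$ with $a_0>0$ and $0<a\le2$.

**Remark 2.** Conditions (C5) and (C6) hold, for a suitable $R$, if $m$ and $\rho$ are periodic and Hölder of order $s$. Condition (C4) combines the sieve measure of ill-posedness and the stability condition used in instrumental variable regression (Blundell, Chen and Kristensen (2007)).

To see its scope, take $\psi=\phi$. A symmetric additive error modulo one whose $k$th Fourier coefficient has modulus at least $1/\tau_k$ satisfies (C4) with $\ell=1$ and a suitable constant. Additivity is not needed. Let $Q$ be the Markov operator that sends the density of $t$ to that of $\tilde t$. Suppose that $\|Qg\|_{L^2}\asymp\|g\|_{H^{-a}}$ and $\|Qg\|_{H^a}\lesssim\|g\|_{L^2}$ in periodic Sobolev norms. Then $T_Lg$ lists the first $L$ coefficients of $Q(gf_t)$. The norm of $Q(gf_t)$ is $\gtrsim K^{-a/p}\|g\|$ for $g\in\Phi_K$, and $\lesssim K^{-a/p}\|g\|$ when $\Pi_Kg=0$. Its coefficients beyond $\ell K$ have norm $\lesssim(\ell K)^{-a/p}\|g\|$. Hence (C4) holds for large $\ell$ and $R$.

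We measure the error of the primary regression in the norm

$$|v|_K^2=\inf_{g\in L^2(P_t)}\{\|g\|^2+\tau_K^2|v-T_{\ell K}g|^2\}
=v^\top(T_{\ell K}T_{\ell K}^*+\tau_K^{-2}I)^{-1}v .$$

It satisfies

$$|v|_K\le\tau_K|v|,\qquad |T_{\ell K}g|_K\le\|g\|. \tag{2.5}$$

Write $\|\cdot\|_K^2=\int|\cdot|_K^2\,dP_x$ and $e_K^2=\sum_rE\|\widehat G_r-G_r\|_K^2$.

**Theorem 1.** *Suppose* (C1)–(C4) *hold. There are constants $C_0$ and $C$, depending only on $R$ and $\ell$, such that if $n\ge3$ and $C_0K\tau_K^{2\omega}\log n\le n$, then*

$$E\|\widehat m-m\|^2\le C\Big[b_K^2+\frac{KJ}{n}+\omega e_K^2+\Big(\frac{K\tau_K^2}{n}\Big)^{\omega}\min\{b_{J\wedge K}^2+e_K^2,\ \tilde b_J^2\}\Big]. \tag{2.6}$$

*For $\omega=0$, the bound $C(b_K^2+KJ/n+\tilde b_J^2)$ requires only* (C2).

The following consequence assumes no smoothness in $x$.

**Corollary 1.** *Suppose* (C1)–(C5) *hold. For any sequence $\tau_K$, the choice $\omega=0$ and $J=K\asymp n^{p/(2s+2p)}$ gives*

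$$E\|\widehat m-m\|^2\le C\{n^{-2s/(2s+2p)}+e_K^2\}.$$

*For ordinary smooth errors with $a<s+p/2$, another choice of $(K,J,\omega)$ replaces $2p$ by $p+2ap/(2s+p)$. The constants do not depend on the space in which $x$ lies.*

If $x\in\mathbb R^d$ and $\widehat G_r$ is universally consistent (Stone (1977)), then $e_K\to0$ as $N\to\infty$ for each fixed $n$.

We now state the main result. Let $\mathcal P$ be the class of laws satisfying (C1)–(C6), with $\tilde t\in[0,1]^p$ and $\psi=\phi$. Put $\nu=\min(p,d)$ and

$$\begin{aligned}
&\kappa=\min\{\nu,\,2a\nu/(2s+\nu)\}, && h_N=N^{-1/(2s+2a+p+d)} &&\text{(ordinary smooth)},\\
&\kappa=\nu, && h_N=(\log N)^{-1/a} &&\text{(supersmooth)}.
\end{aligned}$$

**Theorem 2.** *For ordinary smooth or supersmooth errors, uniformly over all sufficiently large $n$ and all $N\ge2$,*

$$\inf_{\widetilde m}\sup_{\mathcal P}E\|\widetilde m-m\|^2\ \asymp\ n^{-2s/(2s+p+\kappa)}+\min\{n^{-2s/(2s+p+d)},\,h_N^{2s}\}. \tag{2.7}$$

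*The estimator $\widehat m_*$ of Section 2.4 attains this rate without knowing $s$ or $(\tau_K)$. Its risk is $O(n^{-2s/(2s+p+d)})$ under* (C2), (C5) *and* (C6) *alone.*

**Remark 3.** The second term in (2.7) is a lower bound even if the error law is known. The first term is the cost of not knowing it. Primary data can improve the rate exactly when $\kappa<d$. This is always so if $d>p$. If $1\le d\le p$, it is so only for ordinary smooth errors with $a<s+d/2$. If $d=0$, no amount of primary data improves on the rate of $\mathcal V$ alone.

The gain depends both on the validation responses and on the error law being common to all $x$.

**Theorem 3.** *In the setting of Theorem 2, the following hold for large $n$, uniformly in $N$.*

(i) *If $Y$ is not recorded in $\mathcal V$, the minimax risk is at least a constant times $n^{-2s/(2s+p+2a)}$ for ordinary smooth errors, and $(\log n)^{-2s/a}$ for supersmooth errors.*

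(ii) *Suppose* (C1) *is weakened to independence of $\tilde t$ and $Y$ given $(t,x)$, with* (C3) *and* (C4) *imposed on $P_t(dt)P(d\tilde t\mid t,x)$ for every $x$. Then the minimax risk is of order $n^{-2s/(2s+p+d)}$.*

Finally, a rate free of $d$ does not require known functions $\psi_j$ or the second half of (C4). In the limit of unlimited primary data, the surrogate may be any random object that identifies $t$ with polynomial strength.

**Theorem 4.** *Suppose* (C1), (C2) *and* (C5) *hold and, for all $K$ and $g\in L^2(P_t)$,*

$$\|\Pi_Kg\|^2\le R^2K^{2a/p}\,E\big[\{E(g(t)\mid\tilde t)\}^2\big]. \tag{2.8}$$

*If the law of $(Y,\tilde t,x)$ is known, there is an estimator with risk at most*

$$C\,n^{-2s/\{2s+2p+2ap/(2s+p)\}},$$

*where $C$ depends only on $R$, $s$, $p$ and $a$.*

### 2.4. Smoothing parameters selection

Because $\mathcal V_3$ contains $(Y,t,x)$, prediction error can be evaluated at the true covariates. Compute (2.4), with the series choice of $\widehat G_r$, for both values of $\omega$ and all $K,J,M$ that are powers of two not exceeding $n^{d+1}$. Let $\widehat m_*$ be the candidate that minimizes

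$$\sum_{j\in\mathcal V_3}\{Y_j-\widehat m(t_j,x_j)\}^2 .$$

There are $O(\log^3n)$ candidates, and the only inputs are $R$ and $\ell$.

## 3. An Example

Take one mismeasured exposure, ten exact covariates, and $s=2$. Let $a=2$, as for a Laplace error. The table gives the order of $n$ needed for a mean integrated squared error $\delta$.

| Information used | Risk for large $N$ | Validation size |
|---|---|---|
| $\mathcal V$ alone | $n^{-4/15}$ | $\delta^{-3.75}$ |
| $\mathcal S$, and $\mathcal V$ without responses | at least $n^{-4/9}$ | at least $\delta^{-2.25}$ |
| $\mathcal S$ and $\mathcal V$ | $n^{-20/29}$ | $\delta^{-1.45}$ |

For comparison, a univariate error-free regression needs $\delta^{-1.25}$ observations. The last row is the same for every $d\ge1$. With $d=10$ it requires $N\gtrsim\delta^{-4.75}$, and the primary sample starts to help once $N\gg n^{19/15}$.

For a wrapped normal error, the risk in the second row is at least $(\log n)^{-2}$, while the third becomes $n^{-2/3}$. Reaching that rate requires $\log N\gtrsim n^{1/3}$, so in this case the result is mainly of theoretical interest.

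## 4. Discussion

Theorem 2 answers both questions of Du, Zou and Wang (2011), at the level of rates, for the class $\mathcal P$. The curse of dimensionality remains, but it can be borne entirely by the primary sample. The lower bounds exploit an unspecified error law, so they do not exclude faster rates in narrower models such as theirs.

Periodicity is used to match the upper and lower bounds. The proof of Theorem 1 needs only an orthonormal system with $|\phi^K|^2\lesssim K$, so boundary-corrected wavelets may be substituted. We do not know whether the exponent in Theorem 4 is sharp. We have not treated outcome-dependent validation sampling, nor examined finite-sample performance.

## Appendix: Proofs of Theorems

Constants $c$ and $C$ may change from line to line. We drop the index $r$ when an argument applies to both values. Write $\Pi_KF=\phi^{K\top}\beta(x)$. By (C2), the eigenvalues of $\Gamma$ lie in $[1/R,R]$, and

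$$E[\phi^K(t)Y^r\mid x]=\Gamma\beta(x),\qquad|\beta(x)|\le C .$$

The first lemma uses a standard leave-one-out argument; compare Forster and Warmuth (2002).

**Lemma 1.** *Let $Z$ take values in a finite-dimensional inner product space, and let $\mu(x)=E[Z\mid x]$. Suppose $E[|Z-\mu(x)|^2\mid x]\le\sigma^2$ and $|\mu(x)|\le\sigma+|\eta(x)|$. The fit (2.2) on $D$ features, from $k$ independent copies of $(x,Z)$, satisfies*

$$E\|\widehat\mu-\mu\|^2\le2\inf_U\|\mu-Uz\|^2+4\|\eta\|^2+\frac{5\sigma^2D}{k+1},$$

*where $U$ ranges over linear maps.*

**Proof.** Add an independent pair $(x_0,Z_0)$, and let $H$ be the hat matrix of $z(x_0),\ldots,z(x_k)$. It is a projection, so $\sum_{i,j}H_{ij}^2\le D$. Also $\widehat\mu(x_0)=\sum_{j\ne0}H_{0j}Z_j$. By exchangeability, the risk is

$$\frac1{k+1}E\sum_{i}\Big|\sum_{j\ne i}H_{ij}Z_j-\mu(x_i)\Big|^2 .$$

Given the $x_i$, the variances sum to at most $\sigma^2D$. The $i$th bias is $\{(H-I)\mu\}_i-H_{ii}\mu(x_i)$. Since $I-H$ annihilates $(Uz(x_i))_i$, the squared biases sum to at most

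$$2\sum_i|\mu(x_i)-Uz(x_i)|^2+4\sigma^2D+4\sum_i|\eta(x_i)|^2 .$$

Taking expectations completes the proof. ∎

**Lemma 2.** *Let $\delta^2=\inf_U\|\beta-Uz\|^2$. Under* (C2), *$\delta^2\le R\tilde b_J^2$. Under* (C1)–(C4), *also*

$$\delta^2\le C(b_{J\wedge K}^2+\|\widehat G-G\|_K^2).$$

**Proof.** For any square integrable vector function $v(t)$, we have $\Pi_K(v^\top z)=\phi^{K\top}Uz$ for some matrix $U$. Hence

$$\delta^2\le R\|\Pi_K(F-v^\top z)\|^2\le R\|F-v^\top z\|^2 . \tag{A.1}$$

This gives the first bound, because $z$ contains $\chi^J$.

Put $j=J\wedge K$ and $A_j=E[\psi^{\ell j}\phi^{j\top}]$. By (C4), $A_j$ has full column rank and smallest singular value at least $R^{-3/2}/\tau_j$. If $g=\phi^{j\top}w+g^\perp$ with $\Pi_jg^\perp=0$, then

$$A_j^+T_{\ell j}g=w+A_j^+T_{\ell j}g^\perp .$$

This has norm at most $C\|g\|$, by the second half of (C4). Let $y_{[j]}$ denote the first $\ell j$ coordinates of $y\in\mathbb R^{\ell K}$. Writing $y=T_{\ell K}g+(y-T_{\ell K}g)$ and minimizing over $g$ yields

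$$|A_j^+y_{[j]}|\le C|y|_K . \tag{A.2}$$

Apply this to $y=\widehat G(x)-T_{\ell K}\Pi_jF(\cdot,x)$. By (2.1) and (2.5),

$$\|\phi^{j\top}A_j^+\widehat G_{[j]}-\Pi_jF\|\le C(\|\widehat G-G\|_K+b_j).$$

The function $\phi^{j\top}A_j^+\widehat G_{[j]}$ has the form $v^\top z$, so (A.1) gives the second bound. ∎

**Proof of Theorem 1.** Let $\Omega$ be the event that $\|\widehat\Gamma-\Gamma\|_{\rm op}\le1/(2R)$ and, if $\omega=1$, that $\|\widehat A-A\|_{\rm op}\le R^{-3/2}/(2\tau_K)$.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.6). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|_{\rm op}\le b$, and let $v$ bound the norms of $\sum EX_iX_i^\top$ and $\sum EX_i^\top X_i$. Then

$$P\Big(\Big\|\sum X_i\Big\|_{\rm op}\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).$$

For both of our matrices, (C2) and (C3) give $b,v\le CK/n$. Thus $P(\Omega^c)\le C/n$ if $C_0$ is large. The loss is at most $4R^2$, so $\Omega^c$ contributes at most $C/n$.

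On $\Omega$, we have $\|\widehat\Gamma^{-1}\|_{\rm op}\le2R$. If $\omega=1$, we also have

$$\widehat A^+\widehat A=I,\qquad\|\widehat A^+\|_{\rm op}\le C\tau_K,\qquad\|\widehat A^+(A-\widehat A)\|_{\rm op}\le1 .$$

In particular $\|\widehat A^+A\|_{\rm op}\le2$, and the argument for (A.2) gives $|\widehat A^+y|\le C|y|_K$. Define

$$\Lambda=\widehat\Gamma^{-1}(\Gamma-\widehat\Gamma),\qquad B=(1-\omega)I+\Lambda-\omega\widehat A^+(A-\widehat A),\qquad\eta=\omega\widehat A^+(\widehat G-A\beta).$$

Since $A\beta=T_{\ell K}\Pi_KF$, on $\Omega$ we have

$$\|B\|_{\rm op}\le C,\qquad\|\eta\|^2\le C\omega(\|\widehat G-G\|_K^2+b_K^2). \tag{A.3}$$

For a fixed vector $w$,

$$E|(\widehat A-A)w|^2\le\frac{E[|\psi^{\ell K}|^2(\phi^{K\top}w)^2]}{\lfloor n/3\rfloor}\le\frac{CK|w|^2}{n},$$

and the same bound holds for $\widehat\Gamma-\Gamma$. Therefore

$$E[1_\Omega|\Lambda w|^2]\le\frac{CK}{n}|w|^2,\qquad E[1_\Omega|Bw|^2]\le C\Big(\frac{K\tau_K^2}{n}\Big)^\omega|w|^2 . \tag{A.4}$$

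Now condition on $\mathcal S$ and $\mathcal V_1$, and work on $\Omega$. The response (2.3) has regression function

$$\mu=\widehat\Gamma^{-1}\Gamma\beta-\omega\widehat A^+\widehat G=B\beta-\eta .$$

Its conditional variance is at most $CK$, and $|\mu|\le C+|\eta|$. Let $U$ attain the infimum in Lemma 2. Lemma 1, with $\sigma^2=CK$, $D\le(\ell+1)J$ and the matrix $BU$, gives

$$E[\|\widehat\mu-\mu\|^2\mid\mathcal S,\mathcal V_1]\le C\{\|B(\beta-Uz)\|^2+\|\eta\|^2+KJ/n\}.$$

The function $\beta-Uz$ depends only on $\mathcal S$, whereas $B$ and $\Omega$ depend only on $\mathcal V_1$. So (A.4) applies with $w=\beta(x)-Uz(x)$ for each $x$. Finally,

$$\widehat F-\Pi_KF=\phi^{K\top}(\widehat\mu-\mu+\Lambda\beta).$$

Combining this with (A.3) and (A.4), we obtain

$$E[1_\Omega\|\widehat F-F\|^2]\le C\Big\{b_K^2+\frac{KJ}n+\omega e_K^2+\Big(\frac{K\tau_K^2}n\Big)^\omega E\delta^2\Big\}. \tag{A.5}$$

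By (2.4), $|\widehat m-m|\le R|\widehat F_1-F_1|+R^2|\widehat F_0-F_0|$. Lemma 2 now yields (2.6). When $\omega=0$, the derivation of (A.5) uses only (C2), and it applies to any $O(J)$ features independent of $\mathcal V$. ∎

**Proof of Corollary 1 and the upper bound in Theorem 2.** For $0<h\le1$, let $K$, $J$ and $M$ be the largest powers of two not exceeding $h^{-p}$, $h^{-\kappa}$ and $h^{-d}$. Then $J\le K$. Put

$$h_1=n^{-1/(2s+p+\kappa)}\ \le\ h_0=n^{-1/(2s+p+d)} .$$

We claim that for $h_1\le h\le1$, large $n$, and a suitable $\omega$,

$$E\|\widehat m-m\|^2\le C(h^{2s}+e_K^2). \tag{A.6}$$

We have $b_K^2+KJ/n\le Ch^{2s}$. By (C5) if $p\le d$, and by (C6) otherwise, the minimum in (2.6) is at most $C(J^{-2s/\nu}+e_K^2)$. If $d=0$, it is zero.

If $\kappa=\nu$, take $\omega=0$. The minimum is then at most $C(h^{2s}+e_K^2)$, and (A.6) follows.

If $\kappa<\nu$, the error is ordinary smooth and $2a=\kappa+2s\kappa/\nu<\kappa+2s$. Take $\omega=1$. Then

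$$K\tau_K^2\le Ch_1^{-p-2a}=Cn^{(p+2a)/(2s+p+\kappa)} .$$

The exponent is less than one, so Theorem 1 applies. Moreover,

$$\frac{K\tau_K^2}{n}J^{-2s/\nu}\le\frac{Ch^{-p-2a+2s\kappa/\nu}}{n}=\frac{Ch^{-p-\kappa}}n\le Ch^{2s}.$$

This proves (A.6). With $\nu=p$ the argument does not use (C6), and with $\kappa=p$ it does not use the form of $\tau_K$. Taking $h=h_1$ therefore proves Corollary 1.

For the series choice of $\widehat G$, apply Lemma 1 in the norm $|\cdot|_K$, with $\eta=0$. By (2.5), we can take $\sigma^2=CK\tau_K^2$. By (2.1) and (2.5), $\inf_U\|G-U\chi^M\|_K^2\le\tilde b_M^2$. Thus

$$e_K^2\le C(\tilde b_M^2+\tau_K^2KM/N).$$

This is at most $Ch^{2s}$ if $h\ge C_1h_N$. Here $C_1=1$ in the ordinary smooth case. In the supersmooth case, $C_1$ is chosen so that $\tau_K^2\le N^{1/2}$.

If $C_1h_N\le h_0$, use (A.6) with $h=\max(h_1,C_1h_N)$. In every case, the candidate with $\omega=0$, $K\asymp h_0^{-p}$ and $J\asymp h_0^{-d}$ has risk $O(h_0^{2s})$ under (C2), (C5) and (C6) alone. Hence some candidate attains (2.7).

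It remains to treat the selection step. Condition on the candidates $\widehat m_k$, and let $d_k=\int(\widehat m_k-m)^2\rho\,dP_t\,dP_x$. Let $\widehat d_k$ be the average over $\mathcal V_3$ of

$$(Y-\widehat m_k)^2-(Y-m)^2=(\widehat m_k-m)(\widehat m_k-m-2\varepsilon).$$

It has mean $d_k$ and variance at most $Cd_k/n$. Since $(|y|-d_k/2)_+\le y^2/(2d_k)$ for $d_k>0$, the variable

$$\Xi=\sum_k(|\widehat d_k-d_k|-d_k/2)_+$$

has expectation $O(n^{-1}\log^3n)$. The selected candidate satisfies $d_*\le3\min_kd_k+4\Xi$. By (C2), $d_k\asymp\|\widehat m_k-m\|^2$, and $n^{-1}\log^3n$ is negligible compared with (2.7). ∎

The lower bounds use three standard facts about random signs.

**Lemma 3.** *Let $\theta$ be uniform on $\{-1,1\}^D$.*

(i) *Let $f_1,\ldots,f_D$ be trigonometric polynomials in a fixed number of variables, bounded by 2 and of degree at most $L$, where $L\ge2$. For real $w_i$, with probability at least $7/8$,*

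$$\sup\Big|\sum_i\theta_iw_if_i\Big|\le C\Big(\log L\sum_iw_i^2\Big)^{1/2}.$$

(ii) *If $\theta$ is arranged as a $K\times J$ matrix with $J\le K$, then $\|\theta\|_{\rm op}\le C\sqrt K$ with probability at least $7/8$.*

(iii) *Let $D\ge64$, and let $\Theta$ contain at least half of $\{-1,1\}^D$. Suppose $\|m_\theta-m_{\theta'}\|=\lambda|\theta-\theta'|$ on $\Theta$. Suppose also that the law of the data under each $\theta\in\Theta$ has Kullback–Leibler divergence at most $D/32$ from one fixed law. Then the minimax risk is at least $c\lambda^2D$.*

**Proof.** Part (i) is the Salem–Zygmund bound. By Bernstein's inequality for derivatives, the supremum is at most twice the maximum over a grid of size polynomial in $L$. Hoeffding's inequality and a union bound then apply. Part (ii) follows from Theorem 4.4.5 of Vershynin (2018).

For (iii), a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of the cube. Hence $\Theta$ has at least $e^{D/8}/2$ points at mutual Hamming distance at least $D/4$. The corresponding functions are $\lambda\sqrt D$-separated. By Fano's inequality, every test among them has maximal error probability at least $1/2$. ∎

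**Proof of the lower bound in Theorem 2.** Let $(t,x)$ be uniform, so that $\rho=1$, and let $Y$ be Bernoulli with mean $m(t,x)$.

Both $(1+|u|^2)^{-a/2}$ and $\exp(-a_0|u|^a)$ are Fourier transforms of symmetric probability densities on $\mathbb R^p$. Wrap the relevant density modulo one, and average it with the uniform density. This gives a density $q_0\ge1/2$ whose convolution operator satisfies

$$Q_01=1,\qquad Q_0\phi_k=\phi_k/(2\tau_k)\quad(k\ge2).$$

The error law $q_0(\tilde t-t)$ satisfies (C3) and (C4).

Let $\zeta>0$ be a small constant. For small $h$ and $\gamma\in[0,d]$, put $K=\lceil h^{-p}\rceil$, $J=\lceil h^{-\gamma}\rceil$ and $\bar\phi_k=\phi_{K+1+k}$. For a $K\times J$ sign matrix $\theta$, define

$$g_\theta(t,x)=\lambda\sum_{k\le K}\sum_{j\le J}\theta_{kj}\bar\phi_k(t)\chi_j(x),\qquad\lambda^2KJ=\zeta^4h^{2s}.$$

Its indices are at most $2K+1$ in $t$ and $\lceil h^{-d}\rceil$ in $x$. So it satisfies the bounds in (C5) and (C6) with constant $C\zeta^4$. By Lemma 3(i), for at least three quarters of all $\theta$,

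$$\sup|g_\theta|+\sup|Q_0g_\theta|\le C\zeta^2h^s\{\log(1/h)\}^{1/2}\le C\zeta^2 . \tag{A.7}$$

We retain only such $\theta$. In each construction below, $m_\theta=m_0+g_\theta$, and we bound the divergence by $C\zeta^2KJ$. For small $\zeta$, Lemma 3(iii) then gives the lower bound $ch^{2s}$.

*The second term.* Take $\gamma=d$, $m_0=1/2$, and the fixed error law $q_0$. In the primary sample, $(\tilde t,x)$ is uniform and $Y$ has conditional mean $1/2+Q_0g_\theta$. The divergence from the model with $m=1/2$ is therefore at most

$$4(n+N\tau_K^{-2})\zeta^4h^{2s}.$$

This is at most $C\zeta^4KJ$ for $h=\min(h_0,ch_N)$. In the supersmooth case, $c$ is chosen so that $\tau_K^2\ge N$. This gives the second term of (2.7).

*The first term.* We change the regression function and the error law together, so that the law of the primary sample does not change. Take $\gamma=\kappa$ and $h=h_1$, so that $J\le K$. Let

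$$m_0(t,x)=\frac12+\alpha\sum_{j\le J}\sigma_j\phi_{j+1}(t)\chi_j(x),\qquad\alpha^2=\zeta^2J^{-1-2s/\nu}.$$

By Lemma 3(i), the signs $\sigma_j$ can be fixed so that

$$\sup|m_0-1/2|\le C\zeta J^{-s/\nu}\{\log(2J)\}^{1/2}\le C\zeta .$$

Also $\|m_0-1/2\|^2=\zeta^2J^{-2s/\nu}$, and $m_0$ has indices at most $J+1$ in $t$ and $J$ in $x$. Since $\nu=\min(p,d)$, the functions $m_\theta$ satisfy (C5) and (C6) for small $\zeta$. They take values in $[1/4,3/4]$, as does $m_0$.

Define an operator on functions of $t$ by

$$\Delta_\theta g=\frac\lambda\alpha\sum_{k,j}\theta_{kj}\sigma_j\langle g,\phi_{j+1}\rangle\bar\phi_k .$$

The indices $j+1\le K+1$ are disjoint from those of the $\bar\phi_k$, so

$$\Delta_\theta1=0,\qquad\Delta_\theta^2=0,\qquad m_\theta=(I+\Delta_\theta)m_0 . \tag{A.8}$$

Further, $(\lambda/\alpha)^2K=\zeta^2h^{2s}J^{2s/\nu}\le C\zeta^2$, because $\kappa\le\nu$. By Lemma 3(ii), after discarding at most an eighth of all $\theta$, we have $\|\Delta_\theta\|_{\rm op}\le1/2$.

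Let $Q_\theta=Q_0(I-\Delta_\theta)$. Its kernel is

$$q_\theta(\tilde t\mid t)=q_0(\tilde t-t)-\frac\lambda\alpha\sum_{k,j}\frac{\theta_{kj}\sigma_j}{2\tau_{K+1+k}}\bar\phi_k(\tilde t)\phi_{j+1}(t),$$

and

$$\iint(q_\theta-q_0)^2\le\zeta^2h^{2s}\,\frac{J^{1+2s/\nu}}{\tau_K^2}\le C\zeta^2h^{2s}. \tag{A.9}$$

The last step uses $\kappa\le2a\nu/(2s+\nu)$ in the ordinary smooth case. It is immediate in the supersmooth case. By Lemma 3(i), after discarding at most another eighth of all $\theta$, we have $\sup|q_\theta-q_0|\le1/4$. Each $\bar\phi_k$ integrates to zero, so $q_\theta$ is a conditional probability density. At least half of the sign matrices remain.

Generate $\tilde t$ from $q_\theta$, independently of $(Y,x)$ given $t$. As $Q_\theta1=1$, $\tilde t$ is uniform and (C3) holds. To check (C4) at a level $k$, note that $T_Lg$ lists the first $L$ coefficients of $Q_\theta g$. For $g\in\Phi_k$,

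$$|T_{\ell k}g|\ge\frac{\|\Pi_k(g-\Delta_\theta g)\|}{2\tau_k}\ge\frac{\|g\|}{4\tau_k}.$$

If $\Pi_kg=0$, then $\|Q_0g\|\le\|g\|/(2\tau_k)$. In this case $\Delta_\theta g=0$ unless $k\le J$, and for $k\le J$ we have $\|Q_0\Delta_\theta g\|\le\|g\|/(4\tau_K)\le\|g\|/(4\tau_k)$. Thus all the models belong to $\mathcal P$.

In the primary sample, $(\tilde t,x)$ is uniform. By (A.8), the conditional mean of the binary response is

$$Q_\theta m_\theta=Q_0(I-\Delta_\theta)(I+\Delta_\theta)m_0=Q_0m_0 .$$

So $\mathcal S$ has the same law as under $(m_0,q_0)$. Bounding Kullback–Leibler divergences by chi-squared divergences, the divergence of all the data from that model is at most

$$n\Big\{\frac{16}3\|g_\theta\|^2+2\iint(q_\theta-q_0)^2\Big\}\le C\zeta^2nh_1^{2s}\le C\zeta^2KJ . \tag{A.10}$$

This gives the first term of (2.7). ∎

**Proof of Theorem 3.** (i) Use the last construction with $\gamma=0$, so that $J=1$. Without validation responses, the term $\|g_\theta\|^2$ is absent from (A.10). By the first inequality in (A.9), the divergence is at most $2\zeta^2nh^{2s}/\tau_K^2$. This is at most $C\zeta^2K$ for $h=n^{-1/(2s+p+2a)}$ in the ordinary smooth case, and for $h=c(\log n)^{-1/a}$ in the supersmooth case.

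(ii) The upper bound is the last assertion of Theorem 2. For the lower bound, take $\gamma=d$, $h=h_0$, $m_0=1/2+\zeta\phi_2(t)$, and

$$\Delta_{\theta,x}g=\zeta^{-1}\langle g,\phi_2\rangle g_\theta(\cdot,x).$$

Then (A.8) holds for each $x$, and $\|\Delta_{\theta,x}\|_{\rm op}\le C\zeta$ by (A.7). The kernel of $Q_0(I-\Delta_{\theta,x})$ is

$$q_0(\tilde t-t)-\zeta^{-1}\phi_2(t)(Q_0g_\theta)(\tilde t,x).$$

It differs from $q_0$ by at most $C\zeta$ uniformly, and by at most $\zeta^2h^{2s}$ in squared $L^2$ norm. Conditions (C3) and (C4), and the invariance of the law of $\mathcal S$, follow as before for each $x$. The divergence is at most $C\zeta^2nh_0^{2s}\le C\zeta^2KJ$. ∎

**Proof of Theorem 4.** Regard $F$ as the kernel of a Hilbert–Schmidt operator $\mathbf F:L^2(P_x)\to L^2(P_t)$, and let $Tg=E[g(t)\mid\tilde t]$. By (C1), $T\mathbf Fw=E[Y^rw(x)\mid\tilde t]$, so $T\mathbf F$ is known. Let $z$ consist of its $2J$ leading right singular functions, or all of them if there are fewer. Let $P$ be the projection onto their span. Such features are analogous to the canonical variates of Kakade and Foster (2007).

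The operator $T$ is a contraction, and $T\Pi_J\mathbf F$ has rank at most $J$. The singular values $\varsigma_i$ of $T\mathbf F$ therefore satisfy

$$\|T\mathbf F(I-P)\|_{\rm op}^2=\varsigma_{2J+1}^2\le\frac1J\sum_{i>J}\varsigma_i^2\le\frac{b_J^2}J .$$

Since $\Pi_K$ has rank $K$, the first inequality in (A.1) and (2.8) give

$$\delta^2\le R\|\Pi_K\mathbf F(I-P)\|_{\rm HS}^2\le RK\|\Pi_K\mathbf F(I-P)\|_{\rm op}^2\le CK^{1+2a/p}J^{-1-2s/p}.$$

Take $K\asymp h^{-p}$ and $J\asymp h^{-p-2ap/(2s+p)}$, so that $\delta^2\le Ch^{2s}$. Use (2.4) with these features and $\omega=0$. By (A.5), the risk is at most

$$C\{h^{2s}+n^{-1}h^{-2p-2ap/(2s+p)}\}.$$

Balancing the two terms proves the theorem. ∎
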